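# Limits of Data-Driven Graph Partition: An Open Set of Stationary Image Models with Intractable Posteriors, Assuming One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Segmentation and restoration are often posed as sampling a labeling of the pixel lattice from a Bayesian posterior. Data-driven Markov chains, such as the generalized Swendsen-Wang method of Barbu and Zhu, accelerate this task with proposals learned from labeled examples. Worst-case hardness says little about these methods, because it concerns images chosen by an adversary. We study the favorable case in which the prior is fixed, translation invariant, nearest-neighbor and strictly positive, the noise is independent across pixels, and the image is drawn from the model itself. We prove that, if one-way functions secure against polynomial-size circuits exist, there is an open set of such two-dimensional models for which every polynomial-size posterior sampler has expected total variation error tending to 1. The label set is large but fixed. The result holds for every boundary condition and allows unlimited training before the image is seen. For the same priors, an $L\times L$ window of any translation-invariant Gibbs measure can be sampled with vanishing error by circuits of size $\exp((\log L)^{O(1)})$. The proof combines a self-simulating tile set, secret sharing, and an exact coarse-graining of the model at positive temperature.

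**Keywords:** graph partition, Markov random fields, data-driven Markov chain Monte Carlo, average-case complexity, one-way functions, self-simulating tilings.

## 1 Introduction

In Bayesian image analysis [12], a generative model describes how labels are arranged and how they produce pixels, and interpreting an image means sampling the posterior. The data-driven approach [3, 18] adds discriminative probabilities, trained in advance, which propose moves for a Markov chain. Barbu and Zhu [3] showed how to turn learned edge probabilities into reversible cluster moves for general posteriors. They also argued that the known slow cases of Swendsen-Wang would not arise on the sparse graphs of vision. Behind this program is a basic question:

"*If the model is correct, local and stationary, can enough bottom-up learning always make its posterior easy to sample?*"

There are three reasons to hope so.

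1. In one dimension, dynamic programming samples every such posterior.
2. On amenable graphs, which include lattices, a little side information makes local estimators nearly optimal [9].
3. In the plane, noise tends to destroy long-range order. For the ferromagnet in independent centered Gaussian fields, boundary influence decays exponentially at all temperatures [5], and such decay gives polynomial-time sampling [8].

One might therefore expect any exceptions to require hard constraints, unobserved variables or finely tuned parameters. We show that none of these is needed. The contributions are the following.

1. For every polynomial-time function $f$ we construct a fixed label set and an **open set** of stationary, strictly positive, nearest-neighbor models on it. For each of them, sampling the posterior of a typical $L\times L$ image is at least as hard as inverting $f$ on random inputs of length $L^{\Omega(1)}$ (Theorem 1). The reduction is unconditional.
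2. If $f$ is one-way against polynomial-size circuits, it follows that no polynomial-size choice of edge probabilities, initialization and annealing schedule gives a polynomial-time sampler for these models.
3. For the same priors, windows of translation-invariant Gibbs measures can be synthesized by circuits of quasi-polynomial size (Theorem 2).

The labels are tiles that prefer to match their neighbors. A matching labeling encodes a coarser labeling of the same kind, and so on at every scale. Each coarse tile also stores a random string $x$ and the value $f(x)$. The image reveals $f(x)$ and nothing further about $x$, whereas a posterior sample contains a preimage.

The main difficulty is that a positive model has mismatches at positive density. Their free energy could depend on the coarse labels and overwhelm the coarse matching rules. We remove this dependence exactly by secret-sharing everything at the next scale, including the coordinates that organize that scale.

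This result differs from earlier work in three ways.

First, hardness theorems for planar spin systems [13, 14] let an adversary choose the instance. Here the instance is the model's own random output.

Secondly, Gupta et al. [15] derive hardness of posterior sampling from one-way functions. Their prior is nonlocal and has a description that grows with the dimension. Here three fixed matrices specify the model at all sizes.

Thirdly, the closest work in statistical mechanics concerns memory and reliable computation. Gács [10] built a homogeneous noisy automaton that computes reliably, without hiding its state from an observer. Balasubramanian et al. [2] proved that a hierarchically constructed two-dimensional spin model has many metastable states that survive perturbations of the Hamiltonian. We need translation invariance, stability under perturbation, and secrecy from an observer in a single model.

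Several tools are borrowed. Self-simulation follows Gács [10] and Durand, Romashchenko and Shen [7]. The blocks of Section 4 combine repetition [19] with the share-wise multiplication of Ishai, Sahai and Wagner [16]. Protection against random leakage was studied by Ajtai [1]. Iterated coarse-graining of contours goes back to [4, 11], and making cluster terms nonnegative is a familiar device in the study of interfaces [6].

Section 2 formulates the problem and Section 3 gives background. Section 4 constructs the labels. Section 5 analyzes the model at positive temperature. Section 6 proves the two theorems, and Section 7 discusses their scope.

## 2 Bayesian formulation of graph partition

### 2.1 Stationary image models

Let $\Lambda=\{1,\dots,L\}^2$, and let the *frame* $\partial\Lambda$ be its outer ring of pixels. A *model* consists of a finite label set $A$, a finite set $\mathcal Y$ of grey levels, two strictly positive $A\times A$ matrices $\psi_h,\psi_v$ for horizontal and vertical edges, and a noise channel $P(y|a)$. None of these depends on $L$. The labeling $W$ and the image $\mathbf I$ have joint law

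$$p(W,\mathbf I)\propto b(W_{\partial\Lambda})\prod_{e=\langle s,t\rangle}\psi_e(W_s,W_t)\prod_{s}P(\mathbf I_s|W_s).\tag{1}$$

The boundary term $b\ge0$ is arbitrary, normalized to have maximum 1. This covers free, fixed and periodic boundaries, and windows of infinite-volume Gibbs measures. The classes of equal labels form the graph partition.

Let $M_h,M_v$ be zero-one matrices and let $\pi$ be a function on $A$, called the *visible part* of a label. A model is *$\eta$-close* to $(M,\pi)$ if

$$|\psi_e-M_e|<\eta\ \text{ entrywise},\qquad P(\cdot|a)\ge(1-\eta)\,\nu_{\pi(a)}\ \text{ for all }a,\tag{2}$$

for some probability distributions $\nu_u$ with pairwise disjoint supports.

When $|\mathcal Y|\ge|A|$, these models contain an open set, as one sees by taking the $\nu_u$ to be point masses. In particular they include strictly positive channels of full row rank, under which any two labels are statistically distinguishable.

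### 2.2 Samplers

A *sampler* is a randomized Boolean circuit that maps an image to a labeling. Its *error* is the total variation distance between its output law and $p(W|\mathbf I)$, averaged over $\mathbf I$ drawn from (1).

The circuit may depend arbitrarily on the model, on $L$ and on $b$. Training is therefore free, and only the work done after seeing the image is counted.

A polynomial-time function $f$ is *one-way* if every polynomial-size circuit family, given $f(x)$ for uniform $x\in\{0,1\}^n$, finds a preimage with probability tending to 0.

## 3 Background: bit arrays and polymer gases

A *bit array* is a finite set of lattice sites. Each side of a site is an edge carrying one bit, shared with the neighboring site. Each site has a relation $R\subset\{0,1\}^4$, and a *solution* satisfies all the relations.

Relations can express wires, crossings, fan-outs, constants and NAND gates, with unused sides forced to 0. Thus a Boolean circuit can be drawn in a bit array of polynomial size so that its inputs determine all other bits. The space-time table of a one-tape Turing machine can be drawn by repeating one fixed subarray.

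A *polymer gas* has polymers $K$, which here are finite sets of grid squares, weights $c(K)\ge0$, and a symmetric reflexive incompatibility relation $\not\sim$. For a finite family $\mathcal P$, let $\Xi(\mathcal P)$ be the total weight of its pairwise compatible subfamilies. A *cluster* is a subfamily whose incompatibility graph is connected.

We use the theorem of Kotecký and Preiss [17]. Suppose that $\lambda\ge 0$ and $\sum_{K'\not\sim K}c(K')e^{(1+\lambda)|K'|}\le|K|$ for all $K$. Then

$$\log\Xi(\mathcal P)=\sum_{\text{clusters }C\subset\mathcal P}\phi(C),\qquad \sum_{C\not\sim K}|\phi(C)|\,e^{\lambda\sum_{K'\in C}|K'|}\le|K|,\tag{3}$$

where $\phi(C)$ depends only on the weights and incompatibilities within $C$.

## 4 Designing the label set

### 4.1 Blocks that protect and hide bits

**Lemma 1.** *For each $t\ge1$ there are an integer $d$, a map $\mathrm{dec}:\{0,1\}^d\to\{0,1\}$, and for each relation $R$ a $d\times d$ bit array $G_R$, called a block. All are computable in time $t^{O(1)}$, and they have the following properties.*

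*(a) There are equally many codewords in $\{0,1\}^d$ decoding to 0 and to 1. The number of solutions of $G_R$ with four prescribed border strings is a positive constant if these are codewords whose decodings satisfy $R$, and is zero otherwise.*

*Now replace each site of any bit array by its block. Let $H$ be a set of sites with at most $t$ in each block. Call an assignment an $H$-solution if it satisfies the relations outside $H$.*

*(b) Every $H$-solution decodes to a solution $v$ of the original array. A decoded bit is unchanged if up to $2t$ further bits on its border are altered.*

*(c) For any two solutions $v,v'$ there is a bijection $T_{v,v'}$, with inverse $T_{v',v}$, from the $H$-solutions decoding to $v$ onto those decoding to $v'$. It fixes the bits at the sites of $H$, and every block on whose four sides $v=v'$. On a border $e$ it adds $(v_e+v'_e)\chi_e$ modulo 2, where the string $\chi_e$ depends only on $H$.*

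**Proof.** Put $n=4t+1$. The bit on side $r\in\{1,2,3,4\}$ is represented as a sum of shares $\sum_{i=1}^n a_{r,i}$ over $\mathbb F_2$. Let $F$ be the multilinear polynomial that vanishes exactly on $R$. After expansion, each monomial contains at most one share from each side. Hence we can write

$$F\Big(\sum_i a_{1,i},\dots,\sum_i a_{4,i}\Big)=\sum_{\mathbf i\in[n]^4}F_{\mathbf i}(a_{1,i_1},\dots,a_{4,i_4}).$$

Form a graph with a *share node* for each $(r,i)$ and a *core node* for each $\mathbf i$, with a bit on every edge.

- The share node $(r,i)$ is joined to every core node with $i_r=i$, and has one edge to the border. It requires all its edges to carry the same bit $a_{r,i}$.
- The core nodes form a clique. Node $\mathbf i$ requires the sum of its clique edges to equal $F_{\mathbf i}$.

The core equations are solvable exactly when $\sum F_{\mathbf i}=0$. Their number of solutions is then the size of the cycle space of the clique.

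Replace each node by $8t+1$ *replicas*. Replace each internal edge by wires between all pairs of replicas of its ends, and give each replica of a share node one border wire. A replica requires that its wires for the same edge agree and that the node's constraint hold.

Draw the replicas as circuits in a square array, with the border wires in standard positions. Assign each internal wire to one of its end replicas, and let each site be used by at most two replicas. Codewords consist of $n$ groups of $8t+1$ equal bits, with zeros elsewhere. The map dec adds the majorities of the groups. This proves (a).

Call a replica *bad* if it uses a site of $H$, and call a node *exposed* if it has a bad replica. A block has at most $2t$ bad replicas, so every node has good ones. Good replicas of adjacent nodes are joined by an intact wire. The good replicas therefore agree on one value for each internal edge, and these values satisfy all node constraints. At most $2t$ of the $8t+1$ border bits of a share differ from its value. This proves (b).

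For (c), choose for each border $e$ the least index $i_e$ that is not the index, on that side, of an exposed node in an adjacent block. At most $4t$ indices are excluded. Wherever $v_e\ne v'_e$, flip share $i_e$ in the adjacent blocks.

In each block let $\mathbf i^*$ be the core node formed by the four chosen indices. For every other core node $\mathbf i$ whose value $F_{\mathbf i}$ changes, flip the clique edge $\mathbf i\mathbf i^*$. The equation at $\mathbf i^*$ then holds too, because $v$ and $v'$ both satisfy $R$.

No flipped edge meets an exposed node. We can therefore flip all its wires and recompute the circuits at its ends without touching a bad replica. Repeating the operation undoes it. **End of Proof.**

### 4.2 Labels that simulate larger labels

Fix a polynomial-time function $f$. For integers $a,B$ chosen below and a large parameter $k$, put

$$t=k^5,\qquad m=k^a,\qquad D=m\,d(t),\qquad k^+=\lfloor k^{1+1/(2B)}\rfloor .$$

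A *plan* for $k$ is an $m\times m$ bit array with some *flagged* edges, its opposite sides being flagged alike. Replacing its sites by blocks gives a $D\times D$ array, whose sites have addresses in $\mathbb Z_D^2$. An edge of this array is flagged if it lies on the block border that replaces a flagged edge of the plan.

The plan defines an alphabet $A(k)$. A *letter* is an address together with four bits that satisfy the relation at that address. Each side of a letter has the *word*

$$(\text{address of the edge},\ \ \text{bit},\ \ \text{bit}\times\text{flag}),$$

where an edge takes the address of the site to its left or below it. Neighboring letters *match* if their words on the common side agree. The *visible part* of a letter consists of the first and third entries of its four words.

**Lemma 2.** *There are $a\ge8$, $B$ and $k_0$, and plans for all $k\ge k_0$, such that $D^2\le k^{B-5}$ and the following holds. The solutions of the plan for $k$ correspond bijectively to pairs consisting of a letter of $A(k^+)$ and a seed $x\in\{0,1\}^k$. The sides of the plan spell the words of the letter, padded with zeros, and designated edges carry $x$. The flagged edges carry exactly the visible part of the letter and a fixed padded encoding of $f(x)$.*

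**Proof.** We use the fixed-point method of [7]. Given a program $\Pi$, form a plan with two disjoint parts.

The first part is the table of a universal machine. The text of $\Pi$ and the number $k^+$ are hardwired in its first row. Wires bring in four words of $O(\log k)$ bits from the sides, and the last row requires acceptance.

The second part is the table of a machine that computes $f$ on $k$ free bits, erases its work and returns its head to the start. All remaining edges are forced to 0. In this layout, the relation and flags at a given site can be computed from $\Pi$, $k$ and the coordinates in time polynomial in $\log k$.

By Kleene's recursion theorem, choose $\Pi$ to act as follows. Given $k$ and four words, it uses its own text to find the plan site containing the stated address. It builds that site's block, and checks that the words form a letter of $A(k)$.

On the universal machine this takes at most $Ck^{a_0}$ steps. The exponent $a_0$ comes from Lemma 1 and the simulation overhead. It does not depend on $a$ or $B$, which affect only $C$ and the arithmetic on $O(\log k)$-bit numbers.

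Since $k^+\le k^2$, both tables fit in the plan for large $k$, provided $a$ exceeds $2a_0$ and the time exponent of $f$. Choose such an $a$, then $B$, then $k_0$. Both computations are deterministic, which gives the bijection. **End of Proof.**

Put $k_{j+1}=k_j^+$ and $A_j=A(k_j)$, and let $D_j$ be the value of $D$ at $k_j$. Define

$$\ell_0=1,\qquad \ell_{j+1}=\ell_jD_j,\qquad E_j=k_j^B .$$

Since $\log k_j$ grows geometrically, $\ell_{j+1}\le k_j^{C_0}$ with $C_0$ depending only on $B$. We enlarge $k_0$ whenever an inequality below requires it.

Our label set is $A=A_0$. The matrices $M_h,M_v$ indicate matching, and $\pi$ is the visible part. By Lemmas 1(a) and 2, any letter of $A_j$ can be expanded into a perfectly matching $\ell_j\times\ell_j$ labeling.

## 5 Coarse-graining the model at positive temperature

### 5.1 Tiles and defects

Distances are in the maximum norm. A *level-$j$ tile* is an $\ell_j\times\ell_j$ square of pixels, in any position, with a letter of $A_j$. A *level-$j$ configuration* is a set of disjoint tiles in $\Lambda\setminus\partial\Lambda$ such that two tiles containing lattice neighbors share a full side and match. Different regions may use differently aligned grids.

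The uncovered pixels of $\Lambda$ form the *damage*. Divide it into *components* by joining pixels at distance at most $3\ell_j$. The *collar* of a component $K$ is the set of tiles within distance 1 of it. Collars of different components are disjoint and nonadjacent.

A *defect* $\gamma$ is a component together with its collar. The defect containing the frame is *outer*, and the others are *inner*. Let $s_j(K)$ be the least number of $\ell_j$-squares covering $K$, and put

$$\|K\|_j=1+s_j(K)/k_j .$$

A law on level-$j$ configurations is *dilute* if it is proportional to $\prod_\gamma\rho_j(\gamma)$, where

$$0\le\rho_j(\gamma)\le e^{-E_j\|K\|_j}.\tag{4}$$

On inner defects, $\rho_j$ must be translation invariant and independent of $L$. For the outer defect we allow an extra factor $e^{C_1L}$ in (4), with $C_1$ independent of $j$ and $L$. This factor passes unchanged through the estimates of Section 5.2, and we suppress it there.

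For a model satisfying (2) with $\eta\le1/3$, write $\psi_e=(1-\eta)(M_e+r_e)$, so that $0<r_e\le3\eta$. Expand the product in (1), and *mark* the edges at which $r_e$ is chosen.

Also mark each pixel independently with probability $\eta$. An unmarked pixel with label $a$ emits from $\nu_{\pi(a)}$. A marked one emits from $\big(P(\cdot|a)-(1-\eta)\nu_{\pi(a)}\big)/\eta$.

Remove the frame, the marked pixels and the ends of marked edges. What remains is a level-0 configuration $\omega_0$. Summing over the labels and marks in each component gives

$$\rho_0(\gamma)\le(8|A|)^{|K|}(3\eta)^{|K\setminus\partial\Lambda|/2}.$$

**Fix $\eta$ so that $8|A|\sqrt{3\eta}\le e^{-2E_0}$.** Then $\omega_0$ is dilute.

### 5.2 One step of coarse-graining

Write $k,t,D,\ell,E$ for the level-$j$ parameters, and put $\ell'=\ell_{j+1}$ and $s'=s_{j+1}$. An $\ell'$-square is *clean* if it is filled by $D^2$ tiles whose addresses equal their positions in it.

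Clean squares are disjoint, and each encodes a letter of $A_{j+1}$. Adjacent clean squares are aligned and their letters match, because their smaller tiles match.

**Coarse-graining from $\omega_j$ to $\omega_{j+1}$**

1. Let $\omega^\circ$ be the level-$(j+1)$ configuration of clean squares.
2. For a component $K$ of $\omega^\circ$, let $\Psi=\sum\|K_i\|_j$, summed over the components $K_i$ of $\omega_j$ inside it. Call $K$ *small* if $\Psi\le k$, and *large* otherwise. Fill each small component by decoding, as in Observation 2 below. Call the result $\omega'$.
3. Select sets $S$, called links, independently with probabilities $1-e^{-u_S}$, where $u_S$ is defined in (9). Delete the tiles of $\omega'$ that meet a selected link. The result is $\omega_{j+1}$.

The probabilities in step 3 depend only on the positions of the tiles of $\omega'$. We assume $L>k^2\ell$, so the outer component is large.

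**Lemma 3.** *If $\omega_j$ is dilute, then $\omega_{j+1}$ is dilute.*

**Proof.** We begin with two geometric facts.

**Observation 1.** Every component $K$ of $\omega^\circ$ satisfies $s'(K)\le16\Psi$.

A level-$j$ tile in $K$ determines an $\ell'$-square through its address. That square contains a damaged pixel of $\omega_j$, since otherwise it would be clean. So $K$ lies within distance $\ell'$ of $\bigcup K_i$.

The squares in a minimal cover of $K_i$ can be visited by a tour of length at most $8s_j(K_i)\ell$. Cut the tour into pieces of length $\ell'$. The $\ell'$-neighborhood of $K_i$ is then covered by at most $16(1+8s_j(K_i)/D)\le16\|K_i\|_j$ squares of side $\ell'$.

**Observation 2.** A small component $K$ is a union of aligned $\ell'$-squares. On $K$ and its collar, $\omega_j$ consists of correctly addressed tiles of one grid, except on a set $H$ of at most $t$ sites. The set $H$ contains the defects of $\omega_j$ in $K$, including their collars.

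The damage of $\omega_j$ in $K$ is covered by at most $k^2$ squares of side $\ell$. Enlarge each by $2\ell$ in every direction. Whenever two rectangles are within distance $10\ell$, replace them by their bounding box. The final rectangles have total perimeter $O(k^2\ell)$, which is much less than $\ell'$.

The $3\ell'$-neighborhood of $K$, with these rectangles removed, is connected and undamaged in $\omega_j$. Its tiles therefore share one grid and one system of addresses. Every clean square meeting this neighborhood belongs to that grid, so $K$ is a union of $\ell'$-squares of the grid. Take for $H$ the sites meeting the rectangles, together with one further ring. There are $O(k^4)\le t$ of them.

Outside $H$ we now have an $H$-solution, with the bits between two sites of $H$ set to 0. Lemma 1(b) decodes it into letters that fill $K$ and match the collar. This defines step 2.

We now compute the law after each step. Put $h=E/k^3$.

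*Step 1.* Fix $\omega^\circ$. By Lemmas 1(a) and 2, each side of a clean square has a constant number $q$ of encodings. Given the four encodings, the interior has a constant number $g$ of states. Put $\kappa=gq^2$.

For a defect $\gamma=(K,\text{collar})$ of $\omega^\circ$, and a level-$j$ state of its collar, consider all placements of level-$j$ tiles in $K$ that are compatible with this state and create no clean square. Let $F_\gamma$ be their total weight, each placement being weighted by the product of $\rho_j$ over its defects.

Each level-$j$ defect lies within one such $\gamma$, and different collars share no side. Hence the total weight of the configurations giving $\omega^\circ$ is

$$\kappa^{L^2/\ell'^2}\prod_\gamma\rho^\circ(\gamma),\qquad \rho^\circ(\gamma)=\kappa^{-\mathrm{area}(K)/\ell'^2}\,q^{u/2}\,\overline{F_\gamma}.\tag{5}$$

Here $u$ counts the sides of collar tiles that are not shared with another clean square, and the bar is the uniform average over states of the collar.

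An $\ell$-square contains at most one lower-left corner of a tile. So $K$ and its collar have at most $(1+|A_j|\ell^2)^{9D^2s'(K)}$ level-$j$ states. Since $D^2\le k^{B-5}$, this count and the normalizations in (5) together contribute a factor between $e^{-hs'(K)}$ and $e^{hs'(K)}$.

Split $\rho^\circ=\rho^{\rm sm}+\rho^{\rm lg}$ according to whether $\Psi\le k$. Write $[K]=1+s'(K)/k$. By Observation 1, $\Psi>k$ implies $[K]\le17\Psi/k$. Each term has weight at most $e^{-E\Psi}$, so

$$\rho^{\rm sm}(\gamma)\le e^{-Es'(K)/17},\qquad \rho^{\rm lg}(\gamma)\le e^{-kE[K]/18}.\tag{6}$$

*Step 2.* Group the terms of $\rho^{\rm sm}$ by the set $H$ and the configuration on it. These data fix the product of the weights $\rho_j$ and determine which squares are clean.

What remains is a count of $H$-solutions with prescribed bits on $H$. By Lemma 1(c), this count is the same for every solution of the plans on $K$ and its collar. By Lemma 2, every letter comes with the same number of seeds. Therefore

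$$\rho^{\rm sm}(\gamma)=c(K)\cdot\#\{\text{fillings of }K\text{ that match the collar}\},\tag{7}$$

and each filling is the decoded one with weight $c(K)$. **The number $c(K)$ depends only on the shape of $K$, and not on any letter.** Some collar admits a filling, so $c(K)\le e^{-Es'(K)/17}$.

Thus $\omega'$ has law proportional to $\Xi(\omega')\prod_\gamma\rho^{\rm lg}(\gamma)$, where $\Xi(\omega')$ is the partition function of the following polymer gas.

- Polymers are finite sets of aligned $\ell'$-squares that form one component, with weights $c$. Shapes that cannot be small have weight zero.
- Polymers within distance $3\ell'$ are incompatible.
- A polymer is allowed if its *halo*, obtained by adding three rings of squares, consists of tiles of $\omega'$.

*Step 3.* At most $C^s$ polymers of $s$ squares contain a given square, for an absolute constant $C$. So (3) applies with $\lambda=E/18$.

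A *link* is a finite, side-connected set $S$ of aligned $\ell'$-squares, on a grid with any offset. Let $|S|$ be its number of squares. Let $\Phi(S)$ be the sum of $\phi$ over the clusters whose halos have union $S$. A halo is at most 49 times as large as its polymer, so

$$\log\Xi(\omega')=\sum_{S\text{ made of tiles of }\omega'}\Phi(S),\qquad|\Phi(S)|\le e^{-E|S|/900}.\tag{8}$$

Let $U$ be the damage of $\omega'$, and let $n_S$ be the number of squares of $S$ that are tiles. If $S$ avoids $U$, then $n_S$ is $0$ or $|S|$. For $S$ meeting $U$ define

$$u_S=\mathrm{area}(S\cap U)\,|\Phi(S)|-\Phi(S)\,n_S/|S|\ \ge0,\tag{9}$$

and put $u_S=0$ otherwise.

By translation invariance, $\sum_S\Phi(S)n_S/|S|$ is a constant times the number of tiles, which is $(L^2-\mathrm{area}(U))/\ell'^2$. Likewise $\sum_S\mathrm{area}(S\cap U)|\Phi(S)|$ is a constant times $\mathrm{area}(U)$. Hence

$$\Xi(\omega')=\text{const}\cdot e^{\theta\,\mathrm{area}(U)}\prod_S\big(1+(e^{u_S}-1)\big).\tag{10}$$

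At most $\ell'^2C^s$ links of size $s$ contain a given pixel, and $\ell'\le k^{C_0}$. So (8) gives

$$|\theta|\le2/\ell'^2,\qquad e^{u_S}-1\le e^{-E|S|/1000}.$$

Expanding the product in (10) is exactly the random selection of links in step 3. Within $\Lambda$, each selected link lies in one component of $\omega_{j+1}$. The sum over $\omega'$ and the links therefore factors over the new defects.

For a new component $K$, the weight $\rho_{j+1}$ sums over the deleted tiles and the links that produce $K$. Each term is the product of $\rho^{\rm lg}e^{\theta\,\mathrm{area}}$ over the large components $K_i\subset K$, and of $e^{u_S}-1$ over the links. For inner defects, this formula is translation invariant and independent of $L$.

There is at least one $K_i$, and so

$$[K]\le\sum_i[K_i]+\frac9k\sum_S|S|.$$

By (6), each term is therefore at most

$$e^{-kE[K]/18000}\prod_Se^{-E|S|/2000}.$$

Summing the last product over families of links gives at most $e^{s'(K)}$. There are at most $e^{hs'(K)}$ choices of deleted tiles. Thus

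$$\rho_{j+1}\le e^{-kE[K]/20000}.$$

Since $E_{j+1}\le\sqrt k\,E$ and $\|K\|_{j+1}\le[K]$, this implies (4) at level $j+1$. **End of Proof.**

We record a consequence of Observation 2.

**Observation 3.** In every tile of $\omega_{j+1}$, all but at most $t$ of the $D^2$ subsquares are correctly addressed tiles of $\omega_j$. They decode to a solution of the plan, which gives the tile its letter and a *seed* in $\{0,1\}^{k_j}$.

### 5.3 The top level has little damage

Let $J$ be the largest integer with $E_J\ell_J^2\le L^{1/4}$. For large $L$, Lemma 3 applies at every $j<J$. By maximality, $k_{J-1}\ge L^c$ for a constant $c>0$. Put $N=L^2/\ell_J^2\ge L^{7/4}$.

**Lemma 4.** *With probability $1-o(1)$, uniformly in $b$, the damage of $\omega_J$ is covered by at most $N/k_J$ squares of side $\ell_J$.*

**Proof.** We first bound $Z_J=\sum_\omega\prod_\gamma\rho_J(\gamma)$ from below. Expand one letter of a very high level and restrict the labeling to $\Lambda$. Replace the labels on the frame by a maximizer of $b$, and mark all edges at the frame. This level-0 configuration has weight at least $e^{-CL}$.

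Coarse-grain it without selecting links. At every level its only defect is a ring along the frame, covered by $O(L)$ squares. By (5) and (10), the step from level $j$ lowers its weight by a factor of at most $e^{O(E_jL)}$. Hence $Z_J\ge\exp(-O(L^{5/4}))$.

There are $\exp(O(N\log k_J))$ level-$J$ configurations. One whose damage needs more than $N/k_J$ squares has $\sum\|K\|_J>N/k_J^2$. Its weight is at most $\exp(C_1L-Nk_J^{B-2})$. The total probability of these configurations tends to 0. **End of Proof.**

## 6 Computational cost: analysis and synthesis

### 6.1 Sampling the posterior

**Theorem 1.** *Let $f$ be computable in polynomial time, and let $A,M,\pi,\eta$ be as constructed above. Fix any model that is $\eta$-close to $(M,\pi)$. For every large $L$ there is an $n$, with $L^c\le n\le L$, such that the following holds for every boundary term $b$.*

*A sampler of size $S$ and error at most $1-\alpha$ yields a circuit of size $S+L^{O(1)}$ that inverts $f$ on uniform $n$-bit inputs with probability at least $\alpha-o(1)$.*

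*The same holds for samplers of the posterior law of the partition alone.*

**Proof.** Let $n=k_{J-1}$. A *history* consists of the labeling, the marks and the links selected at all levels below $J$. It determines $\omega_0,\dots,\omega_J$ and all seeds. We establish three facts.

*1. A labeling reveals the seeds.* Given a square of side $\ell_{j+1}$, recursively read the four bits of each subsquare, and apply dec to the block borders. By Observation 3 and Lemma 1(b), this returns the correct letter and seed for every tile of $\omega_{j+1}$. So for each square $Q$ of side $\ell_J$ there is a polynomial-size circuit $\mathrm{Dec}_Q$ that maps $W$ to the seed of $Q$, whenever $Q$ is a tile of $\omega_J$.

*2. The image determines $f$ of the seeds.* Take two histories compatible with the same image. We claim that if a level-$j$ tile of one overlaps a level-$j$ tile of the other in at least a quarter of its area, then the two occupy the same square and have the same visible part. For $j\ge1$, their seeds also have the same value under $f$.

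At level 0 both pixels are unmarked, and the claim follows because the $\nu_u$ have disjoint supports.

At level $j+1$, the overlap contains at least $(D/4-2)^2>5t$ subsquares of the first tile. Each overlaps a subsquare of the second tile in at least a quarter of its area, and each subsquare of the second is used at most four times. By Observation 3, some such pair consists of correctly addressed tiles. By induction these coincide and have the same address, so the two large tiles occupy the same square.

All but $2t$ of the subsquares are now tiles in both histories, and so have equal flagged bits. By Lemma 1(b), the flagged edges of the plan decode equally. Lemma 2 completes the induction.

*3. The image can be simulated from $f$ of one seed.* Fix a pixel $z$. Consider the histories in which $\omega_J$ has no damage within distance $3\ell_J$ of $z$, and let $Q$ be the tile containing $z$. It belongs to no collar. We change its seed from $0^n$ to $x$ by working down the levels.

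At the top, change the solution of the plan in $Q$, keeping its letter. At each lower step, use the changed level-$(j+1)$ letters and keep the seeds. In either case apply $T_{v,v'}$ to each connected group of tiles of $\omega'$, taking for $H$ the union of the sets from Observation 2. A block meets at most one of these sets, so Lemma 1(c) applies.

This preserves the positions and addresses of all level-$j$ tiles. It also preserves every level-$j$ defect, including its collar. Indeed, the defects in small components lie in $H$. The others lie in large components or their collars, and these are untouched because, by induction, only tiles outside the collars of $\omega_{j+1}$ have changed.

The modified configuration coarse-grains to the modified one above it, using the same links with the same probabilities. At level 0, the marks and the labels of damaged pixels are kept. We obtain a probability-preserving bijection from histories with seed $0^n$ to histories with seed $x$. Its inverse uses $T_{v',v}$. A history can therefore be generated by drawing a *base history* with seed $0^n$ and, independently, a uniform $x$.

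Now follow the visible parts. At the top, the only flagged edges of the plan that change carry $f(x)$. At lower levels, the only ones that change carry third entries of words. By the last assertion of Lemma 1(c), the change in the visible part of every pixel is a linear function, over $\mathbb F_2$, of the difference between the encodings of $f(x)$ and $f(0^n)$. This function is determined by the base history.

Marked pixels keep their labels, so their grey levels can be drawn in advance. For each unmarked pixel, draw in advance one grey level from each $\nu_u$. Given these draws and the base history, a polynomial-size circuit computes the image from $f(x)$ alone.

*The reduction.* Draw a history with its image $\mathbf I$, and an independent uniform pixel $z$. Draw a second history from the conditional law given $\mathbf I$. Its labeling $W'$ is an exact posterior sample, and the two histories have the same marginal law.

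By Lemma 4, with probability $1-o(1)$ neither history has level-$J$ damage within $3\ell_J$ of $z$. In that case some tile of the second history covers at least a quarter of $Q$. Facts 1 and 2 give

$$f(\mathrm{Dec}_Q(W'))=f(x),\tag{11}$$

where $x$ is the seed of $Q$ in the first history.

Replace $W'$ by the output of the sampler. Then (11) holds with probability at least $\alpha-o(1)$. By fact 3, this experiment uses $x$ only through $f(x)$. By averaging, we can fix $z$, the base history and the advance draws without lowering the success probability. This gives the inverter.

If the sampler returns only a partition, try the constantly many ways of naming its classes, and test each decoded string with $f$. **End of Proof.**

**Corollary.** *If one-way functions exist, there is a nonempty open set of models for which every polynomial-size sampler has error tending to 1. If some polynomial-time $f$ resists inversion by circuits of size $2^{n^\delta}$ for some $\delta>0$, the same holds for samplers of size $2^{L^{\delta'}}$, for some $\delta'>0$.*

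This applies to the algorithms SGP-1, SGP-2 and SGP-3 of [3] when they are run on these posteriors for polynomially many steps. Their edge probabilities, label proposals, starting partition and temperatures may be supplied by any polynomial-size network. Access to fresh labeled samples from the model does not help either, since the averaging step can fix these as well.

### 6.2 Sampling the prior

**Theorem 2.** *Fix a prior as in Theorem 1 and any of its translation-invariant Gibbs measures on $\mathbb Z^2$. An $L\times L$ window can be sampled, with total variation error $o(1)$, by circuits of size $\exp((\log L)^{O(1)})$.*

**Proof.** Place the window uniformly in a box of side $L^C$, and coarse-grain this box. Choose $C$ so that $\ell_J\ge L$. There are $J=O(\log\log L)$ levels. Let $R$ be a sufficiently large power of $\log L$, and let $V_j$ be the set of pixels within distance $R\ell_j$ of the window.

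By Lemma 4, $V_J$ is undamaged with probability $1-o(1)$. It meets $O(R^2)$ tiles of $\omega_J$, so their joint law can be stored in a table of the allowed size.

We then generate $\omega_j$ near $V_j$ from $\omega_{j+1}$ near $V_{j+1}$. The proof of Lemma 3 gives the conditional law in four stages.

1. For each defect, choose a term of the sum defining $\rho_{j+1}$, with probability proportional to its weight. This gives $\omega'$.
2. Sample the polymer gas on $\omega'$.
3. Independently for each polymer and each large component, sample its level-$j$ contents and those of its collar, given the letters.
4. Choose the remaining side encodings, seeds and block solutions uniformly.

Stage 4 takes polynomial time, since the core equations are linear once the shares are chosen.

A polymer occurs with probability at most $c(K)$. So, with probability $1-o(1)$, no polymer meets $V_{j+1}$ at any level with $k_j\ge\log L$. At those levels only stage 4 is needed.

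At the lower levels, every component that meets $V_j$ lies inside a polymer created at some level $i$ with $k_i<\log L$. Such a polymer has at most $16k_i$ squares, and hence diameter $(\log L)^{O(1)}$. Stages 1 and 3 can therefore be tabulated within the allowed size. So can the final choice of labels on the damaged pixels.

In stage 2, a polymer of positive weight is incompatible with $e^{O(k_j)}$ others of positive weight, and every weight is at most $e^{-E_j/17}$. Dobrushin's condition therefore holds with total influence below $1/2$. This gives geometric decay of influence along chains of incompatible polymers, and polynomial mixing of the Gibbs sampler [20]. For our choice of $R$, sampling the gas only within $V_{j+1}$ changes its law near $V_j$ by at most $1/L$.

The errors over all levels sum to $o(1)$. **End of Proof.**

## 7 Discussion

Assuming one-way functions, correctness, locality, stationarity and positivity of a two-dimensional image model do not together make its posterior tractable. Learned proposals cannot change this, and neither can a small perturbation of the parameters. Under the stronger assumption in the Corollary, synthesis of a stationary window has quasi-polynomial cost while posterior sampling has cost $\exp(L^{\Omega(1)})$. Any general guarantee for data-driven Markov chains must use further structure, such as attractive interactions or strong data.

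The result has definite limits. The label set is enormous and $\eta$ is tiny, so the theorem says nothing directly about the Potts prior or the models used in the experiments of [3]. The hardness concerns the joint posterior in total variation. It does not concern constant-accuracy estimates of single labels, and so it is consistent with [9]. The sampler in Theorem 2 is nonuniform, and we have not shown that it can be made polynomial. We do not know the least number of labels for which a stationary planar model can be hard on its own images.
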